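# The Approximability of Minimax Regret When Preference Information Is Incomplete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax regret for a risk-averse expected utility maximizer of whom we know only the answers to $K$ lottery comparisons. Armbruster and Delage (2015) conjectured that this criterion is intractable. We determine how well it can be approximated. Suppose that outcomes are affine in the decision and stay above the lower normalization point of the utility, and that linear functions can be maximized over the feasible polytope in polynomial time. For every fixed $c>0$, we find a decision whose worst-case regret is at most $cK+4$ times the minimum, plus $\varepsilon$, in time polynomial in the input and $1/\varepsilon$. Under the randomized exponential time hypothesis, no factor $o(K)$ is possible for all such problems. Unless $\mathrm{NP}=\mathrm{RP}$, no constant or polylogarithmic factor is possible even for long-only portfolio selection. The same construction shows that, unless $\mathrm{NP}=\mathrm{RP}$, the classical factor 2 for minimax regret linear programming with interval coefficients is optimal.

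*Keywords:* expected utility; minimax regret; robust optimization; approximation algorithms

## 1. Introduction

This paper asks whether one can efficiently find a decision that comes as close as possible to being optimal for every utility function consistent with a person's answers. That is the goal of the minimax regret criterion of Savage (1951). The criterion is attractive in elicitation because the worst-case regret of a recommendation bounds what further questions could gain. Wang and Boutilier (2003) and Boutilier et al. (2006) use it in this way when there are finitely many outcomes.

Armbruster and Delage (2015) treat monetary outcomes. They let $\mathcal U$ be the set of concave utilities that agree with $K$ stated comparisons, and show that worst-case expected utility, the worst-case certainty equivalent, and dominance constraints over $\mathcal U$ are all tractable. The conservatism of such max-min criteria remains a concern (Zhang et al. 2026). The natural alternative is

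$$\min_{x\in\mathcal X}\ \sup_{u\in\mathcal U}\ \max_{x'\in\mathcal X}\ \mathbb E[u(h(x',\xi))]-\mathbb E[u(h(x,\xi))],\tag{1}$$

where $h(x,\xi)$ is the outcome of decision $x$ in scenario $\xi$. In their Remark 2, Armbruster and Delage set (1) aside, in part because its inner maximization is nonconvex and they expect the problem to be intractable.

Results for linear objectives support this expectation. Averbakh and Lebedev (2005) prove that evaluating regret is NP-hard for linear programs with interval coefficients, and Xu and Mannor (2009) prove hardness for Markov decision processes with uncertain rewards. A recent preprint (arXiv:2612.24935) derives a constant inapproximability factor for interval linear programs from the maximum cut problem.

Yet a hard inner problem need not prevent good decisions. With interval coefficients, optimizing for the midpoint gives at most twice the minimax regret, without any regret being evaluated (Kasperski and Zieliński 2006, Conde 2010). The question for (1) is therefore how good a decision can be computed. Our three contributions address it.

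1. We give what is, to our knowledge, the first approximation guarantee for (1). From the answers we construct a short list of consistent utilities. Minimizing regret against this list loses a factor of at most $2(K+1)$, plus a chosen tolerance, in every problem whose outcomes stay a given distance above the lower normalization point. Longer lists, still of polynomial length, give the factor $cK+4$ for any fixed $c>0$ (Theorem 1).

2. We show that linear growth is necessary. Under the randomized exponential time hypothesis, no efficient method achieves a factor $o(K)$ on a certain class of polytopes over which linear optimization is easy (Theorem 2). For the long-only portfolio model of Armbruster and Delage, no constant or polylogarithmic factor is achievable unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3). In both results, every question compares a sure amount with a gamble on two fixed prizes.

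3. We show that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method improves the factor 2 of the midpoint rule for linear programs with interval coefficients (Theorem 4).

Several ingredients come from earlier work. Our list consists of coordinatewise maximizers, which Bertsimas and Goyal (2012) use to approximate uncertainty sets in two-stage problems. The lower bounds use isolation (Valiant and Vazirani 1986), list-recoverable codes (Parvaresh and Vardy 2005), low-degree extensions (Babai et al. 1991), and locally consistent distributions (Sherali and Adams 1990). Bellare and Rogaway (1995) and Brieden (2002) prove that the *values* of related nonconvex maximizations are hard to approximate. We need something more: a single decision that is nearly optimal for all utilities at once, and that is nevertheless hard to find.

Section 2 sets up the problem. In §3 we prove the approximation guarantee and the matching lower bound. Section 4 treats portfolio selection, §5 treats interval coefficients and the evaluation of regret, and §6 concludes.

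## 2. Formulations

The feasible set $\mathcal X$ is nonempty, compact, and convex. There are $M$ scenarios $\xi_i$, with known probabilities. Each $h(\cdot,\xi_i)$ is continuous and concave, with values in $[\eta,1]$ for a given $\eta>0$. Our bounds depend on $\eta$ only through $\log(1/\eta)$.

The decision maker weakly prefers lottery $W_k$ to lottery $Y_k$ for $k=1,\dots,K$. These lotteries involve $N$ distinct outcomes in $[0,1]$. We let

$$\mathcal U:=\{u:[0,1]\to\mathbb R\ \text{nondecreasing and concave}:\ u(0)=0,\ u(1)=1,\ \mathbb E[u(W_k)]\ge\mathbb E[u(Y_k)]\ \ \forall k\},$$

and assume that $\mathcal U\neq\varnothing$. A comparison is a *standard gamble* if one side is a sure amount and the other is a lottery on $\{0,1\}$. We write

$$F_u(x):=\mathbb E[u(h(x,\xi))],\qquad V(u):=\max_{x\in\mathcal X}F_u(x),\qquad R(x):=\sup_{u\in\mathcal U}\big(V(u)-F_u(x)\big).$$

The value of (1) is $R^*:=\min_{x\in\mathcal X}R(x)$.

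An algorithm *achieves factor* $\rho(K)$ on a class of instances if, given an instance and $\varepsilon>0$, it returns $x\in\mathcal X$ with

$$R(x)\le\rho(K)R^*+\varepsilon\tag{2}$$

in time polynomial in $1/\varepsilon$ and the size of the instance. Scenarios are listed explicitly. Our lower bounds also cover randomized algorithms that always return a feasible decision and satisfy (2) with probability at least $1/2$.

We call a class of instances *tractable* if the data are rational, $h$ is affine in $x$, and $\mathcal X$ is a polytope with vertices of polynomial bit length over which linear functions can be maximized in polynomial time. Optimization and separation are polynomially equivalent for such polytopes (Grötschel et al. 1988). We can therefore solve linear programs over $\mathcal X$ with additional variables and constraints in polynomial time. In particular, we can compute $V(u)$ for any piecewise linear concave $u$.

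We use two complexity assumptions. The first is $\mathrm{NP}\ne\mathrm{RP}$. The second is the randomized exponential time hypothesis (rETH; see Impagliazzo and Paturi 2001): for some $a>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{a\nu})$.

Valiant and Vazirani (1986) show that adding random parity constraints to a satisfiable formula on $\nu$ variables leaves exactly one solution with probability $\Omega(1/\nu)$. The result has the same variables. It can also be rewritten in 3-CNF, with extra variables and the same number of solutions. Call an algorithm a *distinguisher* if it never accepts an unsatisfiable formula and accepts a uniquely satisfiable one with probability at least $1/2$. A polynomial-time distinguisher, even for 3-CNF only, gives $\mathrm{NP}=\mathrm{RP}$. Distinguishers for general formulas that run in time $2^{a\nu}$ times a polynomial, for every $a>0$, refute rETH.

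**Remark 1.** Armbruster and Delage also object that minimax regret lets the ranking of two decisions depend on the other alternatives. Our rule has this property too. We address only their computational objection.

## 3. Worst-Case Regret

### 3.1. Reducing to a Short List of Utilities

For a finite list $\mathcal L\subseteq\mathcal U$, we can compute each $V(u)$ separately and then solve the convex program

$$\min_{x\in\mathcal X}\ \max_{u\in\mathcal L}\ \big(V(u)-F_u(x)\big).\tag{3}$$

**Theorem 1.** *Let $0<\varepsilon\le1$ and $n:=N+K+1+\lceil1/\varepsilon\rceil\lceil\log_2(1/\eta)\rceil$.*

*(a) There is a list of at most $n$ piecewise linear utilities such that every solution $\hat x$ of (3) satisfies*
$$R(\hat x)\le2(K+1)R^*+\varepsilon.$$

*(b) For every integer $r\ge1$, there is a list of at most $((r+1)n)^r$ such utilities for which*
$$R(\hat x)\le(4K/r+4)R^*+\varepsilon.$$

*The lists depend only on the comparisons, $\varepsilon$, and $\eta$. They are computed by solving at most $n$ and $((r+1)n)^r$ linear programs, respectively, in at most $n$ variables. Hence, for each fixed $c>0$, the factor $cK+4$ is achievable on every tractable class.*

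The list in (a) has a simple meaning. For each wealth level on a grid, it contains a consistent utility with the sharpest possible kink at that level. For each comparison, it contains a consistent utility that satisfies the comparison by the widest margin.

*Proof.* We first discretize. Divide each interval $[2^{-i-1},2^{-i}]$, for $0\le i<\lceil\log_2(1/\eta)\rceil$, into $\lceil1/\varepsilon\rceil$ equal parts. Let the grid $\mathcal T$ consist of the endpoints of these parts, the point $1$, and the positive outcomes in the comparisons.

For $u\in\mathcal U$, let $\tilde u$ be its linear interpolant on $\{0\}\cup\mathcal T$. Then $\tilde u\in\mathcal U$. Each $y\in[\eta,1]\setminus\mathcal T$ lies between consecutive grid points $a<b$ with $b-a\le\varepsilon a$, so

$$0\le u(y)-\tilde u(y)\le u(b)-u(a)\le(b-a)u(a)/a\le\varepsilon .$$

The regret of any decision under $u$ thus exceeds its regret under $\tilde u$ by at most $\varepsilon$.

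The interpolants are the functions

$$u_\lambda(y)=\sum_{t\in\mathcal T}\lambda_t\min(y/t,1),\qquad\lambda\ge0,\qquad\sum_{t\in\mathcal T}\lambda_t=1,$$

that satisfy the comparisons. Append to $\lambda$ the $K$ slacks $\mathbb E[u_\lambda(W_k)]-\mathbb E[u_\lambda(Y_k)]$. The resulting vectors form a nonempty polytope $\mathcal P$ with at most $n$ coordinates, defined by nonnegativity and $K+1$ equations. Each vertex of $\mathcal P$ therefore has at most $K+1$ positive coordinates.

Let $\bar\lambda_j$ be the maximum of coordinate $j$ on $\mathcal P$. For (a), list one maximizer of each coordinate. For (b), consider every choice of $r$ pairs $(j,\theta)$, with repetition allowed, where $j$ is a coordinate and $\theta\in\{0,1/r,\dots,1\}$. List one point of $\mathcal P$ that satisfies $\lambda_j\ge\theta\bar\lambda_j$ for all the chosen pairs, if there is one. This list also contains a maximizer of each coordinate.

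Let $x^*$ solve (1), and consider the affine function

$$g(\lambda):=F_{u_\lambda}(x^*)-F_{u_\lambda}(\hat x)+R^*.$$

Since $V(u_\lambda)\le F_{u_\lambda}(x^*)+R^*$, we have

$$0\le V(u_\lambda)-F_{u_\lambda}(\hat x)\le g(\lambda)\qquad\forall\lambda\in\mathcal P.\tag{4}$$

The value of (3) is at most $R^*$, and $F_{u_\lambda}(x^*)\le V(u_\lambda)$. Hence

$$g(\lambda)\le2R^*\qquad\text{for every listed }\lambda.\tag{5}$$

By (4) and Farkas' lemma, there are $\pi_j\ge0$ such that $g(\lambda)=\sum_j\pi_j\lambda_j$ on $\mathcal P$. The nonnegative constant term in that lemma is absorbed using $\sum_{t\in\mathcal T}\lambda_t=1$. Applying (5) to a maximizer of coordinate $j$ gives

$$\pi_j\bar\lambda_j\le2R^*\qquad\forall j.\tag{6}$$

It suffices to bound $g$ at a vertex $\lambda$ of $\mathcal P$. By (6), $g(\lambda)\le2(K+1)R^*$. Together with (4) and the discretization bound, this proves (a).

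For (b), split the support of $\lambda$ into at most $\lceil(K+1)/r\rceil\le K/r+1$ groups of at most $r$ coordinates. For a group $I$, round each $\lambda_j/\bar\lambda_j$, $j\in I$, down to a multiple of $1/r$. The corresponding requirements are met by $\lambda$, so some listed $\lambda'$ has $\lambda'_j\ge\lambda_j-\bar\lambda_j/r$ for all $j\in I$. By (5) and (6),

$$\sum_{j\in I}\pi_j\lambda_j\le g(\lambda')+\frac1r\sum_{j\in I}\pi_j\bar\lambda_j\le4R^*.$$

Summing over the groups proves (b). On a tractable class, the values $V(u)$ and a solution of (3) are computable in polynomial time, and we take $r=\lceil4/c\rceil$. $\square$

### 3.2. What Standard Gambles Leave Unknown

Our lower bounds for (1) all use the same answers. Let $u_0(y):=2y-y^2$. Suppose that, for $j=1,\dots,J-1$, the decision maker is indifferent between the sure amount $j/J$ and the lottery on $\{0,1\}$ that pays $1$ with probability $u_0(j/J)$. These are $K=2(J-1)$ standard gambles. The resulting set $\mathcal U_J$ consists of the nondecreasing concave functions that equal $u_0$ at all multiples of $1/J$.

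The answers bound the curvature in each cell $[j/J,(j+1)/J]$, but do not locate it within the cell. We exploit this with decisions that insure small risks at different locations.

Let $\mathcal Z$ and $\mathcal A$ be finite sets with $|\mathcal Z|\le J-2$. Give each $z\in\mathcal Z$ its own cell, other than the first and last. Divide that cell into $|\mathcal A|$ equal intervals, with midpoints $c_{za}$ and half-length $\omega:=1/(2J|\mathcal A|)$. To a matrix $X\in[0,1]^{\mathcal Z\times\mathcal A}$ we associate $2|\mathcal Z||\mathcal A|$ scenarios, with outcomes

$$c_{za}\pm\omega(1-X_{za}).\tag{7}$$

Let $G_u(X)$ be the sum of the utilities of these outcomes, minus the same sum for $X=0$. Put

$$\kappa:=\omega/J,\qquad\|X\|:=\sum_z\max_a|X_{za}|.$$

**Lemma 1.** *(i) For all $u\in\mathcal U_J$ and all $X,X'$,*
$$G_u(X')-G_u(X)\le4\kappa\,\|(X'-X)_+\|.$$

*(ii) For every map $f:\mathcal Z\to\mathcal A$, there is $u_f\in\mathcal U_J$ such that $G_{u_f}(X)=\kappa\sum_zX_{z,f(z)}$ for all $X$.*

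*(iii) Every $u\in\mathcal U_J$ satisfies $u\le u_0+2/J^2$ on $[1/J,1]$.*

*Proof.* (i) The two outcomes indexed by $(z,a)$ contribute a nondecreasing function of $X_{za}$. Its slope is at most $\omega$ times the total decrease of $u'$ inside the interval around $c_{za}$. Within cell $j$, these decreases sum to at most the difference between the chord slopes on the two neighboring cells, which is

$$\Big(2-\frac{2j-1}J\Big)-\Big(2-\frac{2j+3}J\Big)=\frac4J.$$

Summing over $a$ and then over $z$ gives (i).

(ii) Let $u_f$ interpolate $u_0$ linearly at the multiples of $1/J$ and at the points $c_{z,f(z)}$. The chord of $u_0$ on $[y,y']$ has slope $2-y-y'$, so the slope of $u_f$ drops by exactly $1/J$ at $c_{z,f(z)}$. The pair $(z,f(z))$ thus contributes $\kappa X_{z,f(z)}$. On every other interval $u_f$ is linear, and the contribution is zero.

(iii) On $[b,b+1/J]$, where $b$ is a positive multiple of $1/J$, the function $u$ lies below the extension of its chord on $[b-1/J,b]$. That extension equals $u_0(y)+(y-b)(y-b+1/J)$. $\square$

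### 3.3. A Matching Lower Bound

**Theorem 2.** *There is a tractable class of instances, with equally likely scenarios and only standard gambles, such that:*

*(a) under rETH, no algorithm achieves a factor $o(K)$ on this class;*

*(b) unless $\mathrm{NP}=\mathrm{RP}$, no algorithm achieves the factor $K^{1-\gamma}$ on it, for any fixed $\gamma>0$.*

We hide a good decision in the feasible set, in the form of an encoded solution to a formula. Any linear objective that favors this decision contains enough information to decode it. Linear optimization is then easy, while finding such an objective is hard.

Call a code $C:\{0,1\}^\nu\to\mathcal A^{\mathcal Z}$ *$T$-decodable* if the following task takes time polynomial in $\nu|\mathcal Z||\mathcal A|$. Given sets $\mathcal A_z\subseteq\mathcal A$ of size at most $|\mathcal Z|$, list all $\sigma$ such that $C(\sigma)_z\in\mathcal A_z$ for at least $T$ positions $z$. Appendix A describes two standard families, each valid for all large $\nu$:

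- For fixed integers $k$ and $|\mathcal Z|$, a code with $T=k$ and $|\mathcal A|=2^{\lceil\nu/k\rceil}$.
- For a fixed integer $b$, a code with $T=O(\nu^2)$, $\nu^b\le|\mathcal Z|<2\nu^b$, and $|\mathcal A|$ polynomial in $\nu$.

*Proof.* Take one of these codes and a formula $\varphi$ on $\nu$ variables. Let $E^z$ be the matrix with ones in row $z$ and zeros elsewhere. Let $X^\sigma$ have the entry $1/(T+1)$ at each $(z,C(\sigma)_z)$ and zeros elsewhere. Define

$$\mathcal X:=\big\{X:\ 0\le X\le X'\text{ for some }X'\in\operatorname{conv}\big(\{E^z\}_{z\in\mathcal Z}\cup\{X^\sigma:\sigma\text{ satisfies }\varphi\}\big)\big\}.$$

The instance uses the $M=2|\mathcal Z||\mathcal A|$ equally likely scenarios (7) and the set $\mathcal U_J$ with $J=|\mathcal Z|+2$. Thus $K=2|\mathcal Z|+2$, and $F_u(X)$ equals $G_u(X)/M$ plus a term that does not depend on $X$.

We first check that these instances form a tractable class. The vertices of $\mathcal X$ have entries in $\{0,1/(T+1),1\}$. To maximize $\sum w_{za}X_{za}$, set to zero the entries of $X$ with negative coefficients, so that we may assume $w\ge0$. If $w\ne0$, scale it so that its largest row sum is $1$. The best $E^z$ then has value $1$.

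Let $\mathcal A_z:=\{a:w_{za}\ge1/|\mathcal Z|\}$, a set of size at most $|\mathcal Z|$. If $C(\sigma)$ meets fewer than $T$ of these sets, then $\sum_zw_{z,C(\sigma)_z}\le T+1$, and $X^\sigma$ has value at most $1$. It therefore suffices to run the decoder and compare the $E^z$ with those decoded $X^\sigma$ for which $\sigma$ satisfies $\varphi$.

We now build a distinguisher. If $\varphi$ is unsatisfiable, then $\|X\|\le1$ throughout $\mathcal X$.

Suppose instead that $\sigma$ is the only solution of $\varphi$. Every $X'\in\mathcal X$ then has $\|(X'-X^\sigma)_+\|\le1$, so Lemma 1(i) gives

$$R^*\le R(X^\sigma)\le4\kappa/M.$$

Lemma 1(ii), with $f=C(\sigma)$, shows that every feasible $X$ with $\|X\|\le1$ has

$$R(X)\ge\frac\kappa M\Big(\frac{|\mathcal Z|}{T+1}-1\Big).$$

Run an algorithm that achieves factor $\rho$ with $\varepsilon=\kappa/M$, and accept if its output has $\|X\|>1$. This is a distinguisher whenever

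$$4\rho(2|\mathcal Z|+2)+2<\frac{|\mathcal Z|}{T+1}.\tag{8}$$

For (a), fix $k$ and use the first family. If $\rho(K)=o(K)$, then (8) holds for a large constant $|\mathcal Z|$. The distinguisher takes time $2^{O(\nu/k)}$ times a polynomial, and the constant in the exponent does not depend on $k$. As $k$ is arbitrary, rETH fails.

For (b), use the second family with $b>2/\gamma$. The right side of (8) is $\Omega(K^{1-2/b})$, so (8) holds for large $\nu$. The distinguisher runs in polynomial time. $\square$

## 4. Portfolio Selection

The polytopes in Theorem 2 are described implicitly. We now turn to the portfolio model of Armbruster and Delage (2015), in which

$$\mathcal X=\{x\ge0:\ \mathbf 1\cdot x=1\},\qquad h(x,\xi)=x\cdot\xi,$$

and the input contains a table of asset returns in equally likely scenarios.

**Theorem 3.** *Consider this portfolio problem with only standard gambles.*

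*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm achieves a factor $O((\log K)^c)$, for any fixed $c\ge0$.*

*(b) Unless NP has randomized algorithms running in quasipolynomial time, no algorithm achieves the factor $2^{(\log K)^{1-\gamma}}$, for any fixed $\gamma\in(0,1)$.*

We first describe a linear relaxation of satisfiability in which, on average over positions, only the true solution can carry much weight. We then turn the relaxation into a market.

### 4.1. Local Distributions

Let $\varphi$ be a 3-CNF formula on $\nu\le H^m$ variables, where $H\ge2$ and each variable occurs in some clause. Let $\mathbb F$ be a field whose size $q$ is a power of two, and assume that $\theta:=H/q<1/5$. Fix $I\subset\mathbb F$ with $|I|=H$. We identify the variables with the points of $I^m$, after adding dummy variables that unit clauses force to zero.

There are two kinds of *checks* $W\subseteq\mathbb F^m$.

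- Each axis-parallel line is a check. An assignment of field elements passes it if, on the line, it is a polynomial of degree less than $H$.
- The variables of each clause form a check. An assignment passes it if, on these variables, it takes values in $\{0,1\}$ and satisfies the clause.

A function on $I^m$ has exactly one extension to $\mathbb F^m$ that passes all line checks, namely its interpolating polynomial of degree less than $H$ in each variable. The functions that pass all checks therefore correspond one-to-one to the solutions of $\varphi$. When there is exactly one, we call it $f^*$.

A *view* is a pair $(z,W)$ of a point $z\in\mathbb F^m$ and a check $W$. It contains the points $\{z\}\cup W$. An assignment $\alpha:\{z\}\cup W\to\mathbb F$ is *admissible* if it passes $W$.

Suppose that each view carries a probability distribution on its admissible assignments. We call this family *$\theta$-consistent* if, whenever two views both contain the points $v$ and $w$ (possibly equal), their laws of $(\alpha(v),\alpha(w))$ are within total variation distance $\theta$. For each $z$, designate one view of the form $(z,W)$, and let $\mu_z$ be the law of $\alpha(z)$ in it.

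**Lemma 2.** *Let $\delta:=17\sqrt{m\theta}$. If $\varphi$ has exactly one solution, every $\theta$-consistent family satisfies*

$$\frac1{q^m}\sum_{z\in\mathbb F^m}\ \max_{a\ne f^*(z)}\mu_z(a)\le\delta .$$

*If $\varphi$ is unsatisfiable, the same bound holds with the maximum taken over all $a$.*

The proof is in Appendix B. The number of views and admissible assignments is polynomial in $q^{m+H}$ and the size of $\varphi$. We use two choices of parameters, for large $\nu$.

**Choice 1.** For fixed $c$, let $H=\lceil\log\nu/\log\log\nu\rceil$ and $m=\lceil\log\nu/\log H\rceil$. Let $q$ be the least power of two that is at least $(\log\nu)^{2c+4}$. Then $q^{m+H}$ is polynomial in $\nu$, and $\delta=O((\log\nu)^{-c-1})$.

**Choice 2.** For a fixed integer $b\ge1$, let $H=2$, $m=\lceil\log_2\nu\rceil$, and $q=2^{m^b}$. Then $q^{m+H}=2^{O(m^{b+1})}$, and $\delta=2^{-\Omega(m^b)}$.

### 4.2. Proof of Theorem 3

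Let $\Lambda$ be the number of views. We create one asset for each pair of a view and an admissible assignment. A portfolio then places a weight on each event within each view.

For every two views, we form the following *discrepancies*:

- the difference between their total weights;
- for all shared points $v,w$ and all values $a,a'$, the difference between their weights on the event $\{\alpha(v)=a,\ \alpha(w)=a'\}$.

Denote these linear functions by $\Delta_l(x)$. They take values in $[-1,1]$ on $\mathcal X$. Call $x$ *balanced* if $|\Delta_l(x)|\le\zeta:=\theta/(4\Lambda q^2)$ for all $l$.

In a balanced portfolio, each view has weight within $\zeta$ of $1/\Lambda$, and hence between $1/(2\Lambda)$ and $2/\Lambda$. After the weights are normalized within each view, the laws of a shared pair of points differ in $\ell_1$ norm by at most $2\Lambda(q^2+1)\zeta\le\theta$. A balanced portfolio thus defines a $\theta$-consistent family.

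Let $\mathcal Z=\mathbb F^m$ and $\mathcal A=\mathbb F$. Let $X_{za}(x)$ be the weight of the event $\{\alpha(z)=a\}$ in the designated view of $z$. These views are distinct, so $\|X(x)\|\le1$ for every portfolio. For balanced portfolios, $X_{za}(x)\le2\mu_z(a)/\Lambda$.

We use the answers $\mathcal U_J$, where $J$ is the least even integer that is at least $8/\zeta$. In particular, $J\ge|\mathcal Z|+2$. The scenarios are those in (7) for the matrix $X(x)$, together with two scenarios for each $l$, whose outcomes are

$$\tfrac12\pm\tfrac14\Delta_l(x).$$

All $M$ scenarios are equally likely. Each outcome is affine on the simplex, so it equals $x\cdot\xi_i$ for a vector of returns in $[1/J,1]$. Up to a term that does not depend on $x$,

$$MF_u(x)=G_u(X(x))-P_u(x),$$

where

$$P_u(x):=\sum_l\Big[2u(\tfrac12)-u\big(\tfrac12+\tfrac14\Delta_l(x)\big)-u\big(\tfrac12-\tfrac14\Delta_l(x)\big)\Big].$$

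Each term of $P_u$ is nonnegative by concavity. Since $u(1/2)=u_0(1/2)$, Lemma 1(iii) shows that it is also at least $\Delta_l(x)^2/8-4/J^2$. An unbalanced portfolio therefore has $P_u(x)\ge4/J^2\ge8\kappa$. Lemma 1(i) gives $0\le G_u(X(x))\le4\kappa$ for every portfolio. Hence

$$G_u(X(x))-P_u(x)<0\qquad\text{for all unbalanced }x\text{ and all }u\in\mathcal U_J.\tag{9}$$

Put $\beta:=|\mathcal Z|/\Lambda$. Call a portfolio *concentrated* if it is balanced and $\|X(x)\|>2\delta\beta$. By Lemma 2, no portfolio is concentrated when $\varphi$ is unsatisfiable.

Suppose that $\varphi$ has exactly one solution. Let $x^*$ put weight $1/\Lambda$ on the restriction of $f^*$ in each view. Then $P_u(x^*)=0$, so by (9) every utility prefers $x^*$ to every unbalanced portfolio.

For balanced $x$, the entries of $X(x)-X(x^*)$ at $(z,f^*(z))$ are at most $\zeta$. Lemma 2 bounds the other entries, and we obtain

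$$\|(X(x)-X(x^*))_+\|\le|\mathcal Z|\zeta+2\delta\beta\le3\delta\beta.$$

By Lemma 1(i),

$$R^*\le R(x^*)\le12\,\delta\kappa\beta/M.\tag{10}$$

Under the utility $u_{f^*}$ of Lemma 1(ii), the quantity $G_u-P_u$ equals $\kappa\beta$ at $x^*$. It is at most $2\delta\kappa\beta$ at every portfolio that is not concentrated. Every such portfolio therefore has

$$R(x)\ge(1-2\delta)\kappa\beta/M.\tag{11}$$

Run an algorithm that achieves factor $\rho$ with $\varepsilon$ a rational number between $\delta\kappa\beta/(2M)$ and $\delta\kappa\beta/M$. Accept if its output is concentrated. By (10) and (11), this is a distinguisher whenever $(12\rho(K)+3)\delta<1$.

The size of the instance, $K$, and $1/\varepsilon$ are polynomial in $q^{m+H}$ and the size of $\varphi$. With Choice 1, $\log K=O(\log\nu)$, so $\delta(\log K)^c\to0$. This proves (a). With Choice 2 and $(b+1)\gamma>1$, we have $(\log K)^{1-\gamma}=o(m^b)$, and the running time is quasipolynomial. This proves (b). $\square$

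## 5. Extensions

### 5.1. Linear Programs with Interval Coefficients

Let $\mathcal X$ be a polytope given by explicit linear constraints, and let $\mathcal B$ be a box of coefficient vectors. The classical minimax regret problem is to minimize

$$R(x):=\max_{w\in\mathcal B}\ \max_{x'\in\mathcal X}\ w\cdot(x'-x)$$

over $\mathcal X$.

We recall why a solution $\hat x$ that is optimal for the midpoint of $\mathcal B$ has regret at most $2R^*$. Let $x^*$ minimize $R$. As in (4), the affine function $w\cdot(x^*-\hat x)+R^*$ is nonnegative on $\mathcal B$ and bounds the regret of $\hat x$. It is at most $R^*$ at the midpoint, so by symmetry it is at most $2R^*$ on $\mathcal B$.

**Theorem 4.** *Fix $\gamma\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a feasible $x$ with $R(x)\le(2-\gamma)R^*$ for every linear program with interval coefficients. This holds even if all variables lie in $[0,1]$ and every coefficient interval is $[0,1]$ or $\{0\}$.*

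*Proof.* We use the views of §4.1 with Choice 1, so that $\delta\to0$. Take a nonnegative variable for each view and admissible assignment. Require all discrepancies to vanish, and require the common total weight of a view to be at most $1$. The zero vector is feasible. Every other feasible $x$ normalizes to a $\theta$-consistent family, and $X_{za}(x)\le\mu_z(a)$.

The additive group of $\mathbb F$ has $q$ characters $\chi$, all with values $\pm1$. Define

$$v_{z\chi}(x):=\sum_a\chi(a)X_{za}(x)\in[-1,1].$$

For each $(z,\chi)$, add two variables constrained to equal $(1\pm v_{z\chi}(x))/2$, and give both the coefficient interval $[0,1]$. All other coefficients are zero. Write $|v|$ for the average of $|v_{z\chi}|$ over $(z,\chi)$. Up to the positive factor $q^{m+1}/2$, which we ignore,

$$R(x)=\max_{x'}|v(x')-v(x)|.$$

If $\varphi$ has exactly one solution, write

$$v_{z\chi}(x)=X_{z,f^*(z)}(x)\,\chi(f^*(z))+e_{z\chi}.$$

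By orthogonality of characters, the average of $e_{z\chi}^2$ over $\chi$ is

$$\sum_{a\ne f^*(z)}X_{za}(x)^2\le\max_{a\ne f^*(z)}X_{za}(x).$$

Lemma 2 and the Cauchy–Schwarz inequality give $|e|\le\sqrt\delta$. If $\varphi$ is unsatisfiable, the same argument gives $|v(x)|\le\sqrt\delta$ for every feasible $x$.

In the uniquely satisfiable case, let $x^\circ$ put weight $1$ on the restriction of $f^*$ in every view. Then $|v(x^\circ)|=1$, so $R(x)\ge1-\sqrt\delta$ whenever $|v(x)|\le\sqrt\delta$. On the other hand, each $X_{z,f^*(z)}$ lies in $[0,1]$, so

$$R^*\le R(x^\circ/2)\le\tfrac12+\sqrt\delta.$$

For small $\delta$, a solution within the factor $2-\gamma$ must therefore have $|v(x)|>\sqrt\delta$. Testing this inequality gives a distinguisher. $\square$

### 5.2. Evaluating the Regret of a Given Decision

Theorem 1 produces a good decision without estimating its regret. Such an estimate is unavailable in general, whatever factor is allowed.

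**Proposition 1.** *On some tractable class with only standard gambles, it is NP-hard to decide whether a given decision has positive worst-case regret.*

*Proof.* Take the instance of Theorem 2(b) with $b=3$, for an arbitrary formula $\varphi$. Add a coordinate $x_0$, and let the feasible set be the convex hull of $\mathcal X\times\{0\}$ and the point $(0,1)$. Add one more equally likely scenario, with outcome $1/2+8\kappa x_0$.

For $J\ge12$, this outcome lies in $[1/2,5/8]$. Comparison with the neighboring chords shows that every $u\in\mathcal U_J$ has slopes in $[1/2,5/4]$ there. Raising $x_0$ to $1$ thus adds between $4\kappa(1-x_0)$ and $10\kappa(1-x_0)$ to the utility in the new scenario.

If $\varphi$ is unsatisfiable, every feasible $(X,x_0)$ has $\|X\|\le1-x_0$, so $G_u(X)\le4\kappa(1-x_0)$. The decision $(0,1)$ is then optimal for every $u$.

If $\sigma$ satisfies $\varphi$, then $G_u(X^\sigma)=\kappa|\mathcal Z|/(T+1)$ for $u=u_{C(\sigma)}$. This exceeds $10\kappa$ for large $\nu$, so $(0,1)$ has positive regret. $\square$

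## 6. Conclusion

We have confirmed, under standard complexity assumptions, the conjecture that minimax regret over risk-averse utilities is intractable, and we have measured how much is lost. On tractable classes, the factor $cK+4$ is achievable for every $c>0$. Under rETH, no sublinear factor is achievable on all of them. The obstacle already appears with standard gambles, because the answers do not reveal where curvature lies between the amounts that were asked about. With interval coefficients, symmetry limits the loss to a factor of 2, and this is optimal unless $\mathrm{NP}=\mathrm{RP}$.

Our results have two limits. The linear lower bound uses implicitly described polytopes, so for explicit portfolio problems a gap remains between Theorems 1 and 3. The hard instances also have inverse-polynomially small regret, so they do not exclude efficient methods with a fixed additive error. It would be useful to close the gap, and to learn whether stronger hypotheses such as prudence improve the achievable factor.

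## Appendix A. Two Decodable Codes

**Reed–Solomon codes.** Let $\mathcal A$ be the field with $2^{\lceil\nu/k\rceil}$ elements. Let $\mathcal Z\subseteq\mathcal A$ have the desired constant size, and take $\nu$ large enough that $|\mathcal Z|^{2k}\le|\mathcal A|$. Read $\sigma$ as the coefficients of a polynomial of degree less than $k$, and let $C(\sigma)$ be its values on $\mathcal Z$.

Any $k$ values determine the polynomial. To decode, interpolate through each choice of $k$ positions and one element of $\mathcal A_z$ at each of them. There are at most $|\mathcal Z|^{2k}\le|\mathcal A|$ choices, so the code is $k$-decodable.

**Parvaresh–Vardy codes.** The construction is due to Parvaresh and Vardy (2005), and we follow the analysis of Guruswami et al. (2009). Let $\mathcal Z=\mathbb F$ be a field of characteristic two with $\nu^b\le|\mathbb F|<2\nu^b$. Let $s=2b+1$ and $\mathcal A=\mathbb F^s$. Let $E$ be an irreducible polynomial of degree $\nu$ over $\mathbb F$. In characteristic two, $E$ can be found in deterministic polynomial time (Shoup 1990).

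Read $\sigma$ as a polynomial $f$ of degree less than $\nu$ with coefficients in $\{0,1\}$. Put $f_i:=f^{\nu^i}\bmod E$ and

$$C(\sigma)_z:=(f_0(z),\dots,f_{s-1}(z)).$$

For $\nu\ge4$, the sets $\mathcal A_z$ together contain at most $|\mathbb F|^2<\nu^s$ elements. Linear algebra gives a nonzero polynomial $Q$ in $s$ variables, of degree less than $\nu$ in each, that vanishes on all of them.

The univariate polynomial $Q(f_0,\dots,f_{s-1})$ has degree less than $T:=s\nu^2$. It is therefore zero if $C(\sigma)_z\in\mathcal A_z$ at $T$ positions. In that case $f$, viewed as an element of the field of polynomials modulo $E$, is a root of

$$Q(Y,Y^\nu,\dots,Y^{\nu^{s-1}}).$$

This polynomial is nonzero, because distinct monomials of $Q$ give distinct powers of $Y$. Its degree is less than $\nu^s\le|\mathcal A|$. Its roots can be found in deterministic polynomial time in characteristic two (Berlekamp 1970), and testing each root completes the decoding.

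## Appendix B. Proof of Lemma 2

For each ordered pair of points $(v,w)$, fix a view that contains both. Let $d(v,w)$ be the probability that two independent draws from this view agree at $v$ and differ at $w$. In any other view that contains $v$ and $w$, the corresponding probability is within $2\theta$ of $d(v,w)$. Clearly $d(v,v)=0$.

Two distinct polynomials of degree less than $H$ agree on less than a fraction $\theta$ of a line. For every axis-parallel line $\ell$ and every point $z$, we claim that

$$\mathbb E_{v,w\in\ell}\,d(v,w)\le3\theta,\tag{12}$$

$$d(z,w)\le d(z,v)+d(v,w)+6\theta\qquad\forall v,w\in\ell,\tag{13}$$

$$d(z,w)\le\mathbb E_{v\in\ell}\,d(z,v)+5\theta\qquad\forall w\in\ell,\tag{14}$$

where the averages are over independent uniform points.

All three are proved within the view $(z,\ell)$. Two draws that differ somewhere on $\ell$ agree at a random $v\in\ell$ with probability less than $\theta$, which gives (12) and (14). Two draws that agree at $z$ and differ at $w$ either differ at $v$ or agree at $v$, which gives (13). Each passage between this view and $d$ costs $2\theta$.

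Let $z$ and $w$ be independent uniform points of $\mathbb F^m$, and put $v_i:=(w_1,\dots,w_i,z_{i+1},\dots,z_m)$. Given the line through them in direction $i$, the points $v_{i-1}$ and $v_i$ are independent and uniform on it. Applying (13) and (12) along the path $v_0=z,\dots,v_m=w$ gives $\mathbb E\,d(z,w)\le9m\theta$.

Applying (14) once in each direction gives

$$D(z):=\max_wd(z,w)\le\mathbb E_w\,d(z,w)+5m\theta.$$

Hence

$$\mathbb E_zD(z)\le14m\theta.\tag{15}$$

Now fix $z$ and $a$ with $\mu_z(a)>\sqrt{10D(z)}+11\theta$. We construct a function $f$ that passes all checks and has $f(z)=a$.

In every view that contains $z$, the event $\{\alpha(z)=a\}$ has probability at least

$$p:=\mu_z(a)-\theta>\sqrt{10D(z)}+10\theta.$$

For each $w$, let $f(w)$ be a most likely value of $\alpha(w)$ on this event, in the view fixed for $(z,w)$. Then $f(z)=a$. Let $e_w$ be the probability, in that view, that $\alpha(z)=a$ and $\alpha(w)\ne f(w)$.

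Whatever value a first draw takes at $w$, a second draw has $\alpha(z)=a$ and a different value at $w$ with probability at least $e_w$. Thus $pe_w\le d(z,w)\le D(z)$. In every view $(z,W)$, and for every $w\in W$, it follows that

$$\mathbb P[\alpha(w)\ne f(w)\mid\alpha(z)=a]\le\frac{D(z)/p+\theta}{p}<\frac15.\tag{16}$$

If $W$ is a clause check, it has at most three points. By (16), some admissible assignment agrees with $f$ on all of them, so $f$ passes $W$.

If $W$ is a line, then (16) and Markov's inequality show that, with conditional probability greater than $1/2$, the draw differs from $f$ on less than $2/5$ of the line. Any two such draws agree on more than $1/5>\theta$ of the line, so they are the same polynomial on it. This polynomial has conditional probability greater than $1/2$. By (16), it equals $f$ at every point of the line, so $f$ passes $W$.

Therefore $\varphi$ is satisfiable, and if its solution is unique, then $f=f^*$ and $a=f^*(z)$. Every value $a$ that enters the maximum in Lemma 2 thus has $\mu_z(a)\le\sqrt{10D(z)}+11\theta$. By (15), Jensen's inequality, and $\theta<1/5$, the average of this bound over $z$ is at most

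$$\sqrt{140m\theta}+11\theta\le17\sqrt{m\theta}.\qquad\square$$
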